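# What Learning Rate Does Mechanic Learn?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mechanic is a wrapper meant to find the right multiplier for a given learning rate schedule $\eta_t$. We determine what its undiscounted tuner finds when it wraps unprojected SGD under persistent gradient noise. The iterates converge almost surely, but the multiplier has a positive limit if and only if $\sum_t\eta_t/\sqrt t<\infty$. If the schedule decays like $t^{-\alpha}$ with $\alpha<1/2$, the tuner overrides it: the learning rate is asymptotic to $C/\sqrt t$, for an explicit constant $C$ that does not involve the curvature. We also obtain the exact asymptotic regret. Finally, on locally quadratic problems with $0<\alpha<1/2$, the averaged iterate is biased and is asymptotically worse than under *every* fixed multiplier.

## 1 Introduction

Consider minimizing $F(x)=\mathbb E_{\mathbf z}[f(x,\mathbf z)]$ over $\mathbb R^d$ using stochastic gradients $g_t$. With a schedule $\eta_t$ and a scale $s$, SGD outputs
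$$x_t=x_1+s\Delta_t,\qquad \Delta_t=-\sum_{i<t}\eta_ig_i .$$
The Mechanic algorithm of Cutkosky, Defazio and Mehta [1] replaces $s$ by a value $s_t$ chosen online. This suggests a division of labor, in which the user supplies the shape of the learning rate curve and the tuner supplies its height.

Does $s_t$ in fact settle on a height, and if so, which one? Regret bounds do not answer this. They compare $s_t$ with fixed scales on a fixed gradient sequence, whereas $s_t$ changes the gradients and hence the displacement $\Delta_t$ that it multiplies.

We solve this feedback loop asymptotically. The tuner's wealth controls the *length* of $\Delta_t$, and since $x_t$ must end up at the minimizer, this length determines $s_t$. The resulting law involves only the schedule, the distance to the minimizer and two noise variances. Along the way we prove last-iterate convergence for the simplified tuner of [1], with no projection and no convexity. The guarantees in [1] concern a more elaborate tuner and a projected base algorithm, and the existence of an analysis for the simplified tuner is left there as a hypothesis.

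Mechanic combines a reduction of Cutkosky and Orabona [2] with coin betting [3]. The closest convergence result we know is due to Orabona and Pál [4]. They prove almost sure convergence of a purpose-built parameter-free method, under weaker assumptions on the objective and noise than ours. They require $\sum_t\eta_t^2\|g_t\|^2<\infty$, which under persistent noise excludes all the schedules with $\alpha<1/2$ studied here. Defazio and Mishchenko [5] locate the limit of D-Adaptation's distance estimate within a constant factor, without noise. Collins-Woodfin et al. [8] obtain exact learning rate curves for adaptive SGD methods in a high-dimensional limit with Gaussian data. Muppidi, Zhang and Yang [9] relate a simplified rescaling wrapper to $L_2$ regularization, which agrees in direction with the bias we compute. To our knowledge, no exact law for the scale learned by a betting tuner was previously known.

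## 2 Background: Betting on the Scale

### 2.1 The tuner

Translate so that $x_1=0$. We study Algorithm 1 of [1] with one tuner, no discounting and no weight decay term ($n=1$, $\beta=1$, $\lambda=0$). Starting from $\Delta_1=0$, $r_1=0$ and $q_1=\epsilon>0$, round $t$ outputs
$$W_t=w_t+r_t,\qquad s_t=W_t/q_t,\qquad x_t=s_t\Delta_t .$$
It then receives $g_t$, sets $h_t=\langle g_t,\Delta_t\rangle$, and updates
$$\Delta_{t+1}=\Delta_t-\eta_tg_t,\qquad q_{t+1}^2=q_t^2+h_t^2,\qquad r_{t+1}=\max(0,\,r_t-s_th_t).$$

We call $W_t$ the *wealth*, and say that the *clip is active* if $r_t<s_th_t$. The *floor* $w_t$ is either of the two choices in [1]: a constant $W_0>0$, or the growing floor $s_{\rm init}\max_{i<t}|h_i|$ with $s_{\rm init}>0$.

There are three small differences from the printed pseudocode. We charge $s_th_t$, as the text of [1] does. We use $|h_i|$ in the running maximum. We also put the stabilizer $\epsilon$ under the square root.

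Throughout, $\partial u_t=u_{t+1}-u_t$, and
$$\rho_t=\|\Delta_t\|,\qquad a_t=h_t/q_t,\qquad p_t=\eta_tq_t .$$
Thus $s_th_t=\langle g_t,x_t\rangle=a_tW_t$.

### 2.2 Wealth controls the displacement

Expanding a square gives
$$\partial\rho_t^2=\eta_t^2\|g_t\|^2-2p_ta_t. \tag{1}$$
The same identity underlies D-Adaptation [5]. Here it has a further consequence, because $-a_t$ is the tuner's rate of return. Any excess of $\rho_t^2$ over $\sum_i\eta_i^2\|g_i\|^2$ is converted into exponential growth of wealth.

**Theorem 1.** *Let the $g_i$ be arbitrary and the $\eta_i>0$ nonincreasing. Suppose $w_j>0$ and $|a_i|\le 1/2$ for $j\le i<t$. Set $\Lambda=\log(\max_{j\le i\le t}W_i/w_j)+3\log(q_t/q_j)$. Then*
$$\rho_t^2-\rho_j^2-\sum_{i=j}^{t-1}\eta_i^2\|g_i\|^2\le 2\Lambda\eta_jq_t .$$
*If the clip is inactive in these rounds, the bound also holds for the absolute value of the left side.*

*Proof.* By (1), the left side equals $-2\sum p_ia_i$. If $u_j,\dots,u_t$ lie in an interval of length $\Lambda$, summation by parts gives
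$$\Big|\sum p_i\,\partial u_i\Big|\le\Lambda\Big(p_j+\sum(\partial p_i)_+\Big)\le\Lambda\eta_jq_t .$$
We have $W_{i+1}\ge(1-a_i)W_i$, $\log(1-a_i)\ge-a_i-a_i^2$ and $a_i^2\le3\,\partial\log q_i$. Hence $-a_i\le\partial\log(W_iq_i^3)$, which proves the upper bound.

If the clip is inactive, then $(1-a_i)W_i=W_{i+1}-\partial w_i\ge W_{i+1}w_i/w_{i+1}$. Hence $-a_i\ge\log(1-a_i)\ge\partial\log(W_i/w_i)$, which proves the lower bound. ∎

For an informal reading, take a constant schedule $\eta$ and gradients nearly orthogonal to $\Delta_t$. Then $q_t$ is comparatively small, so $\rho_t^2\approx\eta^2\sum_{i<t}\|g_i\|^2$ and
$$s_t\eta\approx\frac{\|x_t-x_1\|}{\sqrt{\sum_{i<t}\|g_i\|^2}} .$$
This is the "distance over gradients" rule of [6, 7], with the current distance in place of the largest one. We now make this exact.

## 3 The Learned Scale

Let $\mathbb E_t$ denote expectation given $g_1,\dots,g_{t-1}$. We assume the following from here on.

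**(A1) Noise.** We have $\|g_t\|\le G$, $\mathbb E_tg_t=\nabla F(x_t)$ and $\mathbb E_t[g_tg_t^\top]=\Gamma(x_t)$. The function $\Gamma$ is continuous at $x_\star$, and $\Gamma(x)\succeq\nu I$ for all $x$ and some $\nu>0$.

**(A2) Objective.** $F$ is differentiable, and $\nabla F$ is Lipschitz near a point $x_\star\ne x_1$. For some $\mu>0$ and all $x$,
$$\langle\nabla F(x),x-x_\star\rangle\ge\mu\min(\|x-x_\star\|,\|x-x_\star\|^2).$$

**(A3) Schedule.** The $\eta_t>0$ are deterministic and nonincreasing, and $t\log(\eta_t/\eta_{t+1})\to\alpha\in[0,1)$. If $\alpha=0$, the floor is constant.

For example, (A1) and (A2) hold for well-specified logistic regression with bounded, nondegenerate features and $x_\star\neq x_1$. Define
$$D=\|x_\star-x_1\|,\qquad e=\frac{x_\star-x_1}{D},\qquad \Sigma=\Gamma(x_\star),\qquad\sigma^2=\operatorname{tr}\Sigma,\qquad\tau^2=e^\top\Sigma e .$$
So $\sigma^2$ is the total noise variance, and $\tau^2$ is the variance in the direction of travel. For $\alpha\le1/2$, let $B_\alpha$ be the positive root of
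$$B^2=\frac{3-2\alpha}{\sqrt{2-2\alpha}}\,\tau B+(1-2\alpha)\,\sigma^2. \tag{2}$$

**Theorem 2.** *Let $A_t=\sum_{i\le t}\eta_i/\sqrt i$. Almost surely $x_t\to x_\star$, and:*

1. *If $A_\infty<\infty$, then $s_t$ converges to a finite positive limit.*
2. *If $A_\infty=\infty$, then $\alpha\le1/2$ and*
$$s_t\sim\frac{2D}{B_\alpha A_t}.$$

The proof is in Appendix B, and the idea is as follows. Near the minimizer, $s_t\rho_t\approx D$, while the tuner obeys $\partial\log s_t\approx-a_t-a_t^2$. So $a_t\approx\partial\log\rho_t-a_t^2$. Substituting this into (1) removes the only term that is linear in the gradient. Averaging what remains suggests
$$(\rho^2+\eta q)\frac{d}{dt}\log\rho^2=\eta^2\sigma^2+\frac{2\eta\tau^2\rho^2}{q},\qquad\frac{d}{dt}q^2=\tau^2\rho^2 .$$
The objective has disappeared from these equations. The work lies in showing that the algorithm reaches this regime from any start, and that the neglected fluctuations do not change the limit.

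### 3.1 The role of the schedule

Theorem 2 gives the following learning rates.

| Supplied schedule $\eta_t$ | Asymptotic learning rate $s_t\eta_t$ |
|---|---|
| $\eta$ | $\dfrac{\sqrt8\,D}{(3\tau+\sqrt{9\tau^2+8\sigma^2})\sqrt t}$ |
| $\eta t^{-\alpha}$, $0<\alpha<1/2$ | $\dfrac{(1-2\alpha)D}{B_\alpha\sqrt t}$ |
| $\eta/\sqrt t$ | $\dfrac{D}{\tau\sqrt t\,\log t}$ |
| $\eta t^{-\alpha}$, $1/2<\alpha<1$ | $s_\infty\eta t^{-\alpha}$, with $0<s_\infty<\infty$ |

Only in the last row does the supplied shape survive. The first three rates do not depend on $\eta$, $\epsilon$, the floor or the curvature. As $\tau/\sigma\to0$, which happens for isotropic noise in high dimension, the first becomes $D/(\sigma\sqrt t)$, as Section 2.2 predicted.

The threshold differs from the Robbins–Monro condition. The schedule $1/(\sqrt t\log(t+1))$ is square summable, yet its scale tends to zero.

### 3.2 Regret

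**Theorem 3.** *If $\alpha<1/2$, then almost surely*
$$\sum_{t=1}^T\langle g_t,x_t-x_\star\rangle\sim\Big(B_\alpha-\frac{\tau}{\sqrt{2-2\alpha}}\Big)D\sqrt T .$$

The classical regret bound for SGD tuned in hindsight is $D(\sum_{t\le T}\|g_t\|^2)^{1/2}\sim D\sigma\sqrt T$. For a constant schedule, Mechanic's regret is asymptotically between $1$ and $(1+\sqrt{17})/\sqrt8<1.82$ times this value. There is no logarithmic factor, and the ratio tends to $1$ as $\tau/\sigma\to0$.

### 3.3 Comparison with a fixed scale

Averaging SGD iterates gives a centered Gaussian limit that does not depend on the scale [10]. Mechanic loses this property. To keep $x_t$ near $x_\star$, its wealth must grow like $\sqrt t$. It earns this wealth by stopping slightly short of the minimizer.

**Theorem 4.** *Suppose that $F$ is quadratic near $x_\star$, with Hessian $H$. Let $\bar x_T=\frac1T\sum_{t\le T}x_t$.*

1. *If $\alpha<1/2$, Mechanic satisfies $\sqrt T\,H(\bar x_T-x_\star)\Rightarrow\mathcal N(-B_\alpha e,\Sigma)$.*
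2. *If $0<\alpha<1/2$, SGD with the same schedule and any fixed scale $s>0$ satisfies $\sqrt T\,H(\bar x_T-x_\star)\Rightarrow\mathcal N(0,\Sigma)$.*
3. *If $\alpha\ge1/2$, Mechanic is still biased: $\liminf_T\mathbb P\big(\langle e,H(\bar x_T-x_\star)\rangle<0\big)>0.84$.*

In case 1, the limit law of $T(F(\bar x_T)-F(x_\star))$ has mean
$$\tfrac12\operatorname{tr}(H^{-1}\Sigma)+\tfrac12B_\alpha^2\,e^\top H^{-1}e .$$
In case 2 the second term is absent. An example is Huber regression with bounded, nondegenerate features and independent, symmetric, nonzero noise supported strictly inside the Huber threshold.

## 4 Conclusion

Under persistent noise, undiscounted Mechanic acts as a constant rescaling of SGD exactly when $\sum_t\eta_t/\sqrt t<\infty$. Otherwise it imposes its own decay, which we have computed, along with its effect on regret and averaging when $\alpha<1/2$. Two questions follow. What replaces this law for momentum and adaptive preconditioners? And can a tuner keep the automatic decay while removing the bias?

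## A Limitations

The default configuration of [1] sums six discounted tuners and adds a weight decay term, and its experiments use richer base optimizers. Our theorems do not cover that configuration. We also do not treat the growing floor at $\alpha=0$, where it can be of the same order as the wealth.

Theorems 2–4 are asymptotic statements about a fixed problem and give no burn-in time. Theorem 3 identifies the regret but does not claim that it is optimal under (A2).

## B Theoretical Analysis

### B.1 Notation and tools

Pathwise statements hold almost surely. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide finite random constants that do not depend on time indices. Put
$$R_t=\frac{\rho_t}{\eta_t},\qquad U_t=\frac{q_t}{\eta_t},\qquad\kappa_t=\frac{R_t^2}{U_t},\qquad\gamma_t=s_t\eta_t,\qquad S_t=1+\sum_{i\le t}\rho_i^2,\qquad\ell_t=\|x_t-x_\star\| .$$
Write $\rho_t^*$ and $R_t^*$ for running maxima. Then $U_t$ is nondecreasing, and
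$$\gamma_t=W_t/U_t,\qquad\|x_t\|=\gamma_tR_t=W_t\rho_t/q_t,\qquad|a_t|\le G\rho_t/q_t=GR_t/U_t .$$

Assumption (A3) gives $\eta_t=t^{-\alpha+o(1)}$, $\eta_{\lceil t/2\rceil}\lesssim\eta_t$ and $\sum_{i<t}\eta_i\sim t\eta_t/(1-\alpha)$. So $R_t\lesssim t$, and $S_t,q_t,w_t$ grow at most polynomially. Summation by parts gives
$$-\sum_{i=j}^{t-1}g_i=\frac{\Delta_t}{\eta_t}-\frac{\Delta_j}{\eta_j}-\sum_{i=j+1}^t\Big(1-\frac{\eta_i}{\eta_{i-1}}\Big)\frac{\Delta_i}{\eta_i},\qquad 1-\frac{\eta_i}{\eta_{i-1}}=\frac{\alpha+o(1)}{i}. \tag{3}$$

If $u_t>0$ is nondecreasing and grows at most polynomially, then for every $\delta>0$,
$$\sum_tt^{-\delta}\,\partial u_t/u_{t+1}<\infty. \tag{4}$$
Indeed $\partial u_t/u_{t+1}\le\partial\log u_t$, so the $m$th dyadic block contributes $O(m2^{-\delta m})$.

We use two standard martingale facts [12]. A martingale with square integrable increments converges on the event that its conditional variances are summable. If bounded martingale differences have conditional covariances tending to a deterministic $\Sigma$, their sum divided by $\sqrt T$ converges in law to $\mathcal N(0,\Sigma)$.

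The next lemma uses only (A1), so it applies to any first-order algorithm.

**Lemma 5.** *Let $v_i\in\mathbb R^d$ and $M_i\ge0$ be predictable, with $\|v_i\|^2\le M_i\langle\nabla F(x_i),v_i\rangle$. Simultaneously for all $j<t$ and all positive $M\ge\max_{j\le i<t}M_i$,*
$$\sum_{i=j}^{t-1}\big\langle\tfrac12\nabla F(x_i)-g_i,\,v_i\big\rangle\lesssim M\log(2j+|\log M|).$$

*Proof.* Fix $j\ge1$ and $m\in\mathbb Z$. By Hoeffding's lemma,
$$\exp\Big(\frac1{2^mG^2}\sum_{i=j}^{t-1}\mathbf 1\{M_i\le2^m\}\big\langle\tfrac12\nabla F(x_i)-g_i,v_i\big\rangle\Big)$$
is a supermartingale in $t$. By Ville's inequality, the probability that it ever exceeds $Nj^2(1+|m|)^2$ is at most the reciprocal of this number. Sum over $j$ and $m$, and let $N\to\infty$. Almost surely some finite $N$ works for all $j$ and $m$. Now take $m=\lceil\log_2M\rceil$. ∎

### B.2 A priori bounds

We first show that the tuner eventually risks only a small fraction of its wealth.

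**Lemma 6.** *We have $q_t^2\asymp S_t$, and $q_t^2\sim\sum_{i<t}\mathbb E_ih_i^2$ if $S_t\to\infty$. Moreover,*
$$U_t\gtrsim\sqrt t,\qquad (1+R_t^*)/U_t\lesssim t^{-1/6},\qquad\sum_t(\rho_t/q_t)^3<\infty .$$
*For all large $t$, $|a_t|\le1/2$ and $w_t>0$.*

*Proof.* The martingale strong law gives $\sum_{i<t}\|g_i\|^2\ge\nu t/2$ eventually. Since $\eta_i^2\|g_i\|^2\le2\rho_i^2+2\rho_{i+1}^2$, we get $S_t\gtrsim t\eta_t^2$.

For a small constant $c>0$, we have $cR_t\le t/2$, and $\rho_i\ge\rho_t/2$ whenever $t-cR_t\le i\le t$. Thus $S_t\gtrsim R_t\rho_t^2$. Together,
$$S_t/\eta_t^2\gtrsim t+R_t^3,\qquad\text{so}\qquad\rho_t^2/S_t\lesssim t^{-1/3}.$$

By (4), $\sum(\rho_t^2/S_t)^{3/2}<\infty$. Hence the martingale $\sum(h_t^2-\mathbb E_th_t^2)/S_t$ converges. If $S_t\to\infty$, Kronecker's lemma gives $q_{t+1}^2=\sum_{i\le t}\mathbb E_ih_i^2+o(S_t)$. Since $\nu\rho_i^2\le\mathbb E_ih_i^2\le G^2\rho_i^2$ and $S_{t-1}\sim S_t$, the claims about $q_t$ follow. If $S_t$ is bounded, then $q_t^2\asymp S_t$ trivially.

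So $U_t^2\gtrsim t+R_t^3$, and by monotonicity $U_t^2\gtrsim t+(R_t^*)^3$. This proves the displayed bounds and shows that $a_t\to0$.

Finally, $\Delta_t\ne0$ infinitely often. At such times $h_t\ne0$ with conditional probability at least $\nu/G^2$. So some $h_t$ is nonzero, and the growing floor becomes positive. ∎

**Lemma 7.** *We have $W_t\lesssim(1+R_t^*)\log2t$, and hence $\gamma_t\lesssim t^{-1/7}$. Uniformly in $j<t$,*
$$\frac12\sum_{i=j}^{t-1}\langle\nabla F(x_i),x_i-x_\star\rangle-\sum_{i=j}^{t-1}\langle g_i,x_i\rangle\lesssim(1+R_t^*)\log2t. \tag{5}$$

*Proof.* Let $X_t=1+\max_{i<t}\|x_i\|$. Eventually $W_{t+1}\le w_{t+1}+2W_t$, so $\log X_t\lesssim t$.

Apply Lemma 5 with $v_i=x_i-x_\star$ and $M_i=\max(1,\ell_i)/\mu$, and bound $\sum\langle g_i,x_\star\rangle$ using (3). This shows that the left side of (5) is $O((X_t+R_t^*)\log2t)$.

Unrolling the clip gives $r_t=\max_{j\le t}\big(-\sum_{i=j}^{t-1}\langle g_i,x_i\rangle\big)$. The first sum in (5) is nonnegative, and $w_t\lesssim1+R_t^*$. Therefore $W_t\lesssim(X_t+R_t^*)\log2t$.

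By Lemma 6, for large $t$ we then have $\|x_t\|=W_t\rho_t/q_t\le\frac12(X_t+R_t^*)$. Induction gives $X_t\lesssim1+R_t^*$, and all the claims follow. ∎

The wealth is now known to grow at most polynomially, so Theorem 1 applies with $\Lambda=O(\log t)$.

**Lemma 8.** *We have $R_t^*\le t^{\max(\alpha,1/2)+o(1)}$. For some $\delta\in(0,1/7]$,*
$$R_t^3/U_t^2\lesssim t^{-\delta},\qquad w_t\rho_t/q_t\lesssim t^{-\delta}.$$

*Proof.* For large $t$ and $t/2\le j\le i\le t$, Theorem 1 gives
$$\rho_i^2\le\rho_j^2+C(i-j)\eta_t^2+C\eta_tq_t\log t. \tag{6}$$
Use $q_t\lesssim\sqrt t\rho_t^*$, maximize over $i$, and solve the resulting quadratic inequality. This yields $\rho_t^*\le\rho^*_{\lceil t/2\rceil}+O(\eta_t\sqrt t\log t)$. Iterating gives $\rho_t^*\le t^{(1/2-\alpha)_++o(1)}$, which proves the first claim.

Suppose $\kappa_t>4C\log t$. Then (6) with $i=t$ gives $\rho_j^2\ge\rho_t^2/2$ whenever $0\le t-j\le\min(t/2,R_t^2/(4C))$. So $q_t^2\gtrsim S_t\gtrsim\rho_t^2\min(t,R_t^2)$, and $\kappa_t=R_t\rho_t/q_t\lesssim1+R_t/\sqrt t$. In all cases, therefore,
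$$\kappa_t\lesssim\max(\log2t,\,R_t/\sqrt t). \tag{7}$$
When the first term dominates, $R_t^3/U_t^2=\kappa_tR_t/U_t\lesssim t^{-1/6}\log2t$. When the second dominates, $R_t^3/U_t^2=\kappa_t^2/R_t\lesssim R_t/t$. Both bounds decay polynomially.

For the constant floor, the last claim follows from Lemma 6. For the growing floor we have $\alpha>0$, and (7) gives $\rho_t^2/q_t=\eta_t\kappa_t\le t^{-\min(\alpha,1/2)+o(1)}$. The claim then follows from
$$\frac{w_t\rho_t}{q_t}\lesssim\frac{\rho_t^*\rho_t}{q_t}\le\Big(\max_{i\le t}\frac{\rho_i^2}{q_i}\Big)^{1/2}\Big(\frac{\rho_t^2}{q_t}\Big)^{1/2}.\qquad∎$$

### B.3 Convergence of the iterates

**Lemma 9.** *We have $x_t\to x_\star$, and the clip is active only finitely often.*

*Proof.* We show that the iterates come arbitrarily close to $x_\star$, and then that they cannot leave.

If the clip is active at a late time $t$, then $r_t<W_t/2$. So $W_t<2w_t$, and $\|x_t\|\lesssim t^{-\delta}$ by Lemma 8. In that round the clip adds at most $G\|x_t\|$ to the reward. Since $r_t\geq 0$, it follows that $\sum_{i<t}\langle g_i,x_i\rangle\le o(t)$. By (5) and Lemma 8,
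$$\sum_{i<t}\langle\nabla F(x_i),x_i-x_\star\rangle=o(t).$$
So $\liminf\ell_t=0$ by (A2).

Fix $\ell_0<\min(1,D)/2$ such that $\nabla F$ is $L$-Lipschitz on the ball of radius $2\ell_0$ around $x_\star$. On this ball, with $\ell=\|x-x_\star\|$,
$$\|\nabla F(x)\|\ge\mu\ell,\qquad\mu\ell^2/2\le F(x)-F(x_\star)\le L\ell^2/2 .$$
At a late time with $\ell_t\le\ell_0$ we have $\|x_t\|\ge D/2$. So the clip is inactive, and
$$x_{t+1}=\frac{1-a_t}{\sqrt{1+a_t^2}}(x_t-\gamma_tg_t)+\frac{\partial w_t}{q_{t+1}}\Delta_{t+1}.$$
The norm $\omega_t$ of the last term is summable, by Lemma 8 and (4).

Define the predictable matrix $P_t=\gamma_tI+(s_t/q_t)\Delta_t\Delta_t^\top$, so that $P_tg_t=\gamma_tg_t+a_tx_t$. At the times under consideration,
$$\|P_t\|=\gamma_t+\|x_t\|\rho_t/q_t\lesssim t^{-\delta},\qquad\|x_t\|a_t^2\lesssim\gamma_tR_t^3/U_t^2\lesssim\gamma_tt^{-\delta}.$$
Hence $\partial x_t=-P_tg_t+O(\gamma_tt^{-\delta}+\omega_t)=o(1)$ and $\|P_tg_t\|^2\lesssim\gamma_tt^{-\delta}$. By smoothness,
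$$F(x_{t+1})\le F(x_t)-\langle g_t,P_t\nabla F(x_t)\rangle+O(\gamma_tt^{-\delta}+\omega_t).$$

Fix $\theta>0$ with $2\theta\sqrt{L/\mu}<\ell_0$. Apply Lemma 5 with $v_i=P_i\nabla F(x_i)$ and $M_i=\|P_i\|$. If $j$ is large and $\theta\le\ell_i\le\ell_0$ for $j\le i<t$, then
$$F(x_t)-F(x_j)\le-\sum_{i=j}^{t-1}\gamma_i\Big(\frac{\mu^2\theta^2}2-O(i^{-\delta})\Big)+O\Big(j^{-\delta}\log j+\sum_{i\ge j}\omega_i\Big).$$
The right side is at most $o(1)$ as $j\to\infty$, uniformly in $t$.

A late excursion from the ball $\{\ell<\theta\}$ starts at distance $\theta+o(1)$. Up to and including its first exit from $\{\theta\le\ell\le\ell_0\}$, it therefore satisfies $\ell_t\le2\theta\sqrt{L/\mu}<\ell_0$. So it can only exit inward. Since $\liminf\ell_t=0$, we get $\limsup\ell_t\le2\theta\sqrt{L/\mu}$. Letting $\theta\to0$ gives $x_t\to x_\star$, and so the clip is eventually inactive. ∎

### B.4 The limit law

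*Proof of Theorem 2.* By Lemma 9, $s_t\sim D/\rho_t$, so it remains to find the asymptotics of $\rho_t$. Define
$$\phi(\kappa)=\frac{\sigma^2+2\tau^2\kappa}{1+\kappa}\in[\tau^2,2\sigma^2].$$
The proof rests on the following claim. There are positive sequences $Z_t\sim\rho_t^2$ and $Q_t\sim q_t$ such that
$$\partial\log Z_t=\frac{\phi(\kappa_t)+o(1)}{U_t}+\frac{o(1)}{t(1+\kappa_t)},\qquad\partial\log Q_t=\frac{(\tau^2+o(1))\,\kappa_t}{2U_t}. \tag{8}$$
We first deduce the theorem from (8), and then prove (8).

**Case 1: $\alpha<1/2$.** Let $K_t=Z_t/(\eta_tQ_t)\sim\kappa_t$, and let $\bar K_t=\sum_{i<t}\eta_iK_i/\sum_{i<t}\eta_i$. Since $\kappa_t/U_t=\rho_t^2/q_t^2\to0$, equation (8) gives $\partial\log K_t\to0$ and $\partial Q_t\sim\tau^2\eta_tK_t/2$. Also $q_t\gtrsim\eta_t\sqrt t\to\infty$. Summing,
$$\frac{U_t}{t}\sim\frac{\tau^2\bar K_t}{2-2\alpha}. \tag{9}$$
Combining (8), (9) and (A3), we obtain
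$$U_t\,\partial\log K_t=\phi(K_t)-\frac{\tau^2}2K_t+\frac{\alpha\tau^2}{2-2\alpha}\bar K_t+o(1+K_t+\bar K_t). \tag{10}$$
When $\bar K_t=K_t=K$, the main terms reduce to
$$\Psi(K)=\phi(K)-\frac{1-2\alpha}{2-2\alpha}\tau^2K .$$
The function $(1+K)\Psi(K)$ is a strictly concave quadratic that is positive at $0$. So $\Psi$ has a unique positive zero $\kappa_\star$, and is positive before it and negative after it. We show that $K_t\to\kappa_\star$.

First, $K_t$ is bounded. Otherwise, consider the times at which $K_{t+1}$ sets a new record. Along these times $K_t\to\infty$ and $\bar K_t\le K_{t+1}\sim K_t$. The right side of (10) is then at most $\Psi(K_t)+o(K_t)<0$, while the left side is positive. This is a contradiction. By (9), it follows that $U_t\lesssim t$, so $\sum1/U_t=\infty$.

Let $K_-$ and $K_+$ be the lower and upper limits of $K_t$. All limit points of $\bar K_t$ lie in $[K_-,K_+]$.

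Suppose $K_+>\kappa_\star$. For small $\theta>0$, the right side of (10) is at most $-\theta$ at every late time with $K_t\ge K_+-\theta$. So $K_t$ must fall below this level, and afterwards it can overshoot the level only by a single step of size $o(1)$. This contradicts the definition of $K_+$.

Suppose $K_-<\kappa_\star$, allowing $K_-=0$. For small $\theta>0$, the right side of (10) is at least $\theta$ at every late time with $K_t\le K_-+\theta$. The same argument gives $\liminf K_t\ge K_-+\theta$, again a contradiction.

Thus $\kappa_t\to\kappa_\star$. By (9), $R_t^2/t=\kappa_tU_t/t\to c_\alpha^2$, where $c_\alpha=\tau\kappa_\star/\sqrt{2-2\alpha}$. In terms of $c_\alpha$, the equation $\Psi(\kappa_\star)=0$ reads
$$(1-2\alpha)c_\alpha^2=\frac{3-2\alpha}{\sqrt{2-2\alpha}}\tau c_\alpha+\sigma^2 .$$
Comparison with (2) gives $c_\alpha=B_\alpha/(1-2\alpha)$. Since $A_t\sim2\eta_t\sqrt t/(1-2\alpha)\to\infty$, we conclude that
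$$\rho_t\sim c_\alpha\eta_t\sqrt t\sim\frac{B_\alpha A_t}2,\qquad\frac{q_t}{\rho_t}=\frac{R_t}{\kappa_t}\sim\frac{\tau\sqrt t}{\sqrt{2-2\alpha}}. \tag{11}$$

**Case 2: $\alpha\ge1/2$.** By (8), eventually $\partial\log Z_t\ge\tau^2/(2U_t)-o(1/t)$. In particular $\sqrt tZ_t$ is eventually nondecreasing, so $q_t^2\asymp S_t\lesssim tZ_t$.

Put $Y_t=Z_t/(t\eta_t^2)\sim R_t^2/t$. The last bound says $U_t\lesssim t\sqrt{Y_t}$. So for some $c>0$,
$$t\,\partial\log Y_t\ge c/\sqrt{Y_t}+(2\alpha-1)-o(1).$$
Below any fixed level, $\log Y_t$ eventually increases by at least a constant multiple of $1/t$ per step. Its downward steps are always $o(1)$. Hence $Y_t\to\infty$, and $U_t^2\gtrsim\sum_{i\le t}R_i^2$ gives $U_t/t\to\infty$.

Now (8) shows that $\partial\log Z_t=o(1/t)$. So $\partial(tZ_t)\sim Z_t$, and $S_t\sim t\rho_t^2\to\infty$. Lemma 9 gives $\mathbb E_th_t^2\sim\tau^2\rho_t^2$, so by Lemma 6,
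$$q_t/\rho_t\sim\tau\sqrt t. \tag{12}$$
It follows that $t\kappa_t\sim U_t/\tau^2$, and so $\kappa_t\to\infty$. The first equation in (8) becomes $\partial\log Z_t\sim2\tau^2/U_t$. By (12), this says
$$\partial\sqrt{Z_t}\sim\tau\eta_t/\sqrt t .$$
If $A_\infty<\infty$, then $Z_t$ is bounded and eventually increasing, so $\rho_t$ has a finite positive limit. If $A_\infty=\infty$, then $\alpha=1/2$ and $\rho_t\sim\tau A_t$. This is the stated result, because $B_{1/2}=2\tau$.

**Proof of (8).** We work at large $t$; the finitely many earlier values of $Z_t$ and $Q_t$ can be set to $1$. By Lemmas 7 and 9, $R_t=\|x_t\|/\gamma_t\gtrsim t^{1/7}$. Hence $\rho_{t+1}\sim\rho_t$. Also $U_t^2\gtrsim\sum_{i\le t}R_i^2\gtrsim t^{9/7}$, so $\sum U_t^{-2}<\infty$.

Let $\zeta_t=h_t/\rho_t$, with $\zeta_t=0$ if $\rho_t=0$. Then $a_t^2=\kappa_t\zeta_t^2/U_t$. Since $\Delta_t/\rho_t\to e$, we have $\mathbb E_t\zeta_t^2\to\tau^2$ and $\mathbb E_t\|g_t\|^2\to\sigma^2$.

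The clip is inactive, so
$$\partial\log s_t=\log(1-a_t)-\tfrac12\log(1+a_t^2)-\log(1-\partial w_t/W_{t+1}).$$
The last term is summable by (4), because $w_t/W_t=w_t\rho_t/(q_t\|x_t\|)\lesssim t^{-\delta}$. The first two terms equal $-a_t-a_t^2+O(|a_t|^3)$, and $\sum|a_t|^3<\infty$ by Lemma 6. Since $\log(s_t\rho_t)$ converges, there is a sequence $\xi_t\to0$ with
$$\partial(\log\rho_t^2-\xi_t)=2a_t+2a_t^2 .$$
Multiply by $p_t$ and add (1). The terms linear in $a_t$ cancel:
$$\partial\rho_t^2+p_t\,\partial(\log\rho_t^2-\xi_t)=\eta_t^2\|g_t\|^2+2p_ta_t^2. \tag{13}$$

We have no rate for $\xi_t$, so we absorb it into the state, in the spirit of perturbed-state arguments in stochastic approximation [11]. Let $z_t>0$ be the unique solution of
$$z_t+p_t\log z_t=\rho_t^2+p_t(\log\rho_t^2-\xi_t).$$
By monotonicity, $z_t$ lies between $\rho_t^2$ and $\rho_t^2\exp(-\xi_t)$. So $z_t\sim\rho_t^2$, and
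$$\chi_t:=\log\rho_t^2-\xi_t-\log z_t=(z_t-\rho_t^2)/p_t\to0 .$$
Substituting into (13) gives
$$\partial z_t+p_t\,\partial\log z_t=\eta_t^2\|g_t\|^2+2p_ta_t^2+\chi_{t+1}\partial p_t .$$
By the mean value theorem and $\rho_t^2=\kappa_tp_t$, the left side equals $(1+o(1))(1+\kappa_t)\,p_t\,\partial\log z_t$. Also $|\partial p_t|\lesssim p_t(a_t^2+1/t)$. Therefore
$$\partial\log z_t=\frac{\|g_t\|^2+2\kappa_t\zeta_t^2}{(1+\kappa_t)U_t}+\frac{o(1)}{U_t}+\frac{o(1)}{t(1+\kappa_t)}.$$
Directly from the definition of $q_t$,
$$\partial\log q_t=\frac{\kappa_t\zeta_t^2}{2U_t}+o\Big(\frac{\kappa_t}{U_t}\Big).$$

Subtract from each of the two leading terms its conditional mean. The resulting martingale differences are $O(1/U_t)$ and $O(\rho_t^2/q_t^2)$, with deterministic constants. Both bounds are predictable and square summable, so both martingales converge. Adding their tails, which tend to zero, to $\log z_t$ and $\log q_t$ defines $\log Z_t$ and $\log Q_t$ satisfying (8). ∎

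### B.5 Regret and averaging

The clip is eventually inactive and $w_t=o(W_t)$. So, for every $\alpha\in[0,1)$,
$$-\sum_{i<t}\langle g_i,x_i\rangle=r_t+O(1)\sim W_t\sim Dq_t/\rho_t, \tag{14}$$
where the right side tends to infinity by (11) or (12).

*Proof of Theorem 3.* By (11), $\Delta_t/\eta_t=(c_\alpha e+o(1))\sqrt t$. Inserting this into (3) gives
$$-\frac1{\sqrt T}\sum_{t\le T}g_t\to(1-2\alpha)c_\alpha e=B_\alpha e. \tag{15}$$
So $-\sum_{t\le T}\langle g_t,x_\star\rangle\sim B_\alpha D\sqrt T$. By (14) and (11), $\sum_{t\le T}\langle g_t,x_t\rangle\sim-D\tau\sqrt{T/(2-2\alpha)}$. Adding the two proves the theorem. ∎

*Proof of Theorem 4.* For any algorithm with $x_t\to x_\star$ almost surely, eventually $\nabla F(x_t)=H(x_t-x_\star)$. Therefore
$$\sqrt T\,H(\bar x_T-x_\star)=\frac1{\sqrt T}\sum_{t\le T}g_t+\frac1{\sqrt T}\sum_{t\le T}(\nabla F(x_t)-g_t)+o(1). \tag{16}$$
The second term converges in law to $\mathcal N(0,\Sigma)$ by the martingale central limit theorem.

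*Part 1* follows from (15) and (16).

*Part 2.* Let $x_t$ now be the SGD iterates, and let $V(x)=\sqrt{1+\|x-x_\star\|^2}$. This function is $1$-smooth, and (A2) gives $\langle\nabla F,\nabla V\rangle\ge\mu\|\nabla V\|^2$. Lemma 5 with $v_i=s\eta_i\nabla V(x_i)$ and $M_i=s\eta_i/\mu$ yields
$$V(x_t)-V(x_j)\le-\frac s2\sum_{i=j}^{t-1}\eta_i\big(\mu\|\nabla V(x_i)\|^2-sG^2\eta_i\big)+O(\eta_j\log2j).$$
We have $\sum\eta_i=\infty$ and $\eta_j\log2j\to0$. So every late excursion outside a fixed ball around $x_\star$ ends, and raises $V$ by at most $o(1)$. Since the steps tend to zero, $x_t\to x_\star$.

In particular $\Delta_t=x_t/s$ is bounded. By (3), $\|\sum_{t\le T}g_t\|\lesssim1/\eta_T=o(\sqrt T)$. Now apply (16).

*Part 3.* For Mechanic, Lemma 5 and the boundedness of $x_t$ give $\sum_{t\le T}\langle g_t,x_t-x_\star\rangle\ge-O(1)$. By (14) and (12),
$$\limsup_T\frac1{\sqrt T}\sum_{t\le T}\langle g_t,e\rangle\le-\tau .$$
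The $e$-component of the second term in (16) converges in law to $\mathcal N(0,\tau^2)$. So the probability in the statement has lower limit at least $\mathbb P(\mathcal N(0,1)<1)>0.84$. ∎
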